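\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tn}{\wh{\theta}_{n}}
\newcommand{\tp}{\wh{\theta}_{p,n}}
\newcommand{\dn}{\wh{D}_{n}}
\newcommand{\e}{\wh{\veps}}

\begin{document}

\title[Durbin-Watson tests at critical alternatives]
{Sharp lower bounds for Durbin-Watson tests at the critical alternatives of a stable autoregressive process}
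\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with the version of Durbin's \textit{h-test} that Pro\"ia built on the Durbin-Watson statistic, for a stable autoregression of order $p$ with first-order autoregressive noise. We start the process at zero and treat the critical alternatives left out of his analysis, at which the last least squares coefficient tends to zero. If the innovations have a finite fourth moment and finite Fisher information, the test remains consistent, with a type II error equivalent to an explicit constant over $n$. If moreover all moments are finite, the number of wrong decisions up to time $n$ is almost surely equivalent to the same constant times $\log n$. We then consider all tests that depend only on the Durbin-Watson statistic, the least squares estimator and the residual sum of squares, with a size controlled locally uniformly. If the innovations have a finite fourth moment and a log-density with bounded second derivative, the smallest sum of the two errors has exact order $n^{-1/2}$. For Gaussian innovations and a fixed asymptotic level, the smallest type II error is $\exp(-(c+o(1))\sqrt{n})$, with an explicit constant $c$ and an explicit optimal test, whereas both errors can be made exponentially small in $n$ once the last residual is also known.
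\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The statistic of Durbin and Watson \cite{DW50} was designed to detect serial correlation in a regression with fixed regressors. Nerlove and Wallis \cite{NW66} showed that it is misleading when lagged values of the response are among the regressors. Durbin \cite{D70} answered with the \textit{h-test}, and Breusch \cite{B78} and Godfrey \cite{G78} later gave general score tests. For a stable autoregression with first-order autoregressive noise, the limit theory of the Durbin-Watson statistic under both hypotheses was obtained by Bercu and Pro\"ia \cite{BP13} at order one and by Pro\"ia \cite{P13} at any order. Moderate deviations at order one may be found in \cite{BDP14}. This theory leads to a version of the \textit{h-test} that only requires the Durbin-Watson statistic and the last least squares coefficient. Its consistency is proved outside a hypersurface of alternatives, on which that coefficient tends to zero. Both \cite{BP13} and \cite{P13} recommend a preliminary test in order to avoid this hypersurface. In the extension to noises of higher order \cite{P18}, it belongs to the pathological cases whose study is left open.

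\medskip

We determine what happens on this hypersurface, first for the test of \cite{P13} and then for every test built from the same ingredients. The model is given, for $n \geq 1$, by
\begin{equation}
\label{Model}
\left\{
\begin{array}{ccl}
X_{n} & = & \theta_1 X_{n-1} + \cdots + \theta_{p} X_{n-p} + \veps_n \vspace{1ex}\\
\veps_n & = & \rho\, \veps_{n-1} + V_n
\end{array}
\right.
\end{equation}
with $X_n = \veps_n = 0$ for $n \leq 0$ and independent, identically distributed, centered innovations $(V_n)$. We assume that $|\rho|<1$ and that $\theta$ belongs to the open set $\Theta_p$ of vectors for which $1-\theta_1 z - \cdots - \theta_p z^p$ has no zero in the closed unit disk. This set contains the region $\Vert \theta \Vert_1<1$ used in \cite{P13}. Let $\tn$ be the least squares estimator, $\theta^*$ its limit, $\dn$ the Durbin-Watson statistic, and
\begin{equation}
\label{Tn}
T_n = \frac{n\,(\dn-2)^2}{4\, \tp^{\,2}}.
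\end{equation}
Theorem 4.4 of \cite{P13} assumes a finite fourth moment, $\theta_p \neq 0$ and $\theta_p^* \neq 0$. It states that $T_n$ is asymptotically $\chi^2_1$ if $\rho=0$, and that $T_n \to \infty$ almost surely if $\rho \neq 0$. We shall say that an alternative is \textit{critical} if
\begin{equation}
\label{Critical}
\gamma = -\theta_p \rho \neq 0 \qquad \text{and} \qquad \theta_p^* = 0.
\end{equation}

Our first result is that the condition $\theta_p^* \neq 0$ is not needed for consistency, but cannot be removed from the almost sure statement. At a critical alternative, for an explicit $\kappa>0$ and all $x>0$,
\begin{equation*}
\dP(T_n \leq x) \sim \frac{\kappa \sqrt{x}}{n} \qquad \text{and} \qquad \#\{k \leq n : T_k \leq x\} \sim \kappa \sqrt{x}\, \log n \quad \text{a.s.}
\end{equation*}
Both statements assume finite Fisher information. The first one requires a fourth moment, and the second one moments of all orders.

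Our second result is that no other use of the Durbin-Watson statistic gives an exponential rate. Consider all tests depending on $\dn$, $\tn$ and the residual sum of squares, with a size controlled uniformly over the null parameters close to the limiting fit. For a class of smooth positive densities, the smallest sum of the two errors at a fixed critical alternative has exact order $n^{-1/2}$. For Gaussian innovations, the smallest type II error at asymptotic level $a$ is
\begin{equation}
\label{qa}
\exp\big( -(|\gamma|\, q_a + o(1)) \sqrt{n}\, \big), \qquad \text{where} \qquad \dP\big( |\cN(0,1)| \leq q_a/2 \big) = a.
\end{equation}

These phenomena differ from the zero-power trap of Kr\"amer \cite{K85}, see also \cite{PP17}, in which the sample size is fixed and the correlation tends to one. Here the alternative is fixed and stable, and the loss comes from the last residual. That a single end term can alter a large deviation rate is known from Bercu, Gamboa and Rouault \cite{BGR97}. In our problem it changes the speed itself. The logarithmic count is an almost sure local limit theorem in the spirit of Chung and Erd\H{o}s \cite{CE51}. The proofs borrow two general ideas: integration by parts with respect to the noise, as in Malliavin calculus \cite{N06}, and averaging over a finite-dimensional family of perturbations, as in the superstructure method of \cite{DLS98}.

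\medskip

Section 2 describes the critical alternatives and gives the identity on which everything rests. Section 3 concerns the statistic $T_n$, Section 4 contains the lower bounds together with the tests that attain them, and Section 5 concludes. Appendix A collects preliminary calculations. The results of Sections 3 and 4 are proved in Appendices B and C.

\begin{rem}
We write $M'$ for the transpose of $M$, and $\Vert \cdot \Vert$ for the Euclidean norm of a vector or of an array. The identity and exchange matrices of order $p$ are $I$ and $J$, so that $J$ reverses the order of the coordinates, and $e_1, e_2, \ldots$ are the canonical basis vectors. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ON THE CRITICAL ALTERNATIVES}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

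Write $V_n = \sigma \xi_n$, where $\sigma>0$ and $\xi_n$ has a density $f$ with mean zero and variance one. We use two hypotheses.
\begin{itemize}
\item[(H1)] $\dE[\xi_1^4]<\infty$, and $f$ is absolutely continuous with $\int (f')^2/f < \infty$.
\item[(H2)] $\dE[\xi_1^4]<\infty$, $f$ is positive, and $\log f$ is of class $C^2$ with bounded second derivative.
\end{itemize}
The second one implies the first. It holds for the Gaussian and logistic densities, and for the Student densities with more than four degrees of freedom.

Let $\Phi_n = (X_n, \ldots, X_{n-p+1})'$ and $\phi = (\theta_1+\rho,\, \theta_2-\theta_1\rho, \ldots,\, \theta_p-\theta_{p-1}\rho)'$. Then
\begin{equation}
\label{AR}
X_n = \phi' \Phi_{n-1} + \gamma X_{n-p-1} + V_n
\end{equation}
for all $n \geq 1$. We set
\begin{equation}
\label{Reparam}
\theta^* = (I-\gamma J)^{-1} \phi \qquad \text{and} \qquad \tau^2 = \frac{\sigma^2}{1-\gamma^2}.
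\end{equation}
The following facts come from the Durbin-Levinson recursion \cite{BNS73}, \cite{BD91}. For the stationary solution of \eqref{AR}, $\theta^*$ is the vector of coefficients of the best linear predictor of order $p$. The corresponding prediction error, denoted by $\veps^*$, has variance $\tau^2$, and $\gamma$ is the partial autocorrelation at lag $p+1$. Moreover, $(\phi,\gamma) \mapsto (\theta^*,\gamma)$ is a diffeomorphism from $\Theta_{p+1}$ onto $\Theta_p \times (-1,1)$. We can therefore index the law of the process by $(\theta^*,\tau^2,\gamma)$.

With the convention $\theta_0=-1$, the equation $\theta_p^*=0$ reads $\theta_p - \theta_{p-1}\rho = \theta_p\rho(\theta_1+\rho)$. For every $p$, it has solutions with $\gamma \neq 0$ arbitrarily close to the origin. Critical alternatives thus exist inside the parameter set of \cite{P13}.

Fix a symmetric positive semidefinite matrix $S$, and let
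\begin{equation*}
S_{n} = S + \sum_{k=0}^n \Phi_k \Phi_k', \qquad \tn = S_{n-1}^{-1} \sum_{k=1}^n \Phi_{k-1} X_k.
\end{equation*}
The estimator of \cite{P13} has $S$ positive definite, and $S=0$ gives ordinary least squares. For $0 \leq k \leq n$, put $\e_k = X_k - \tn^{\,\prime}\, \Phi_{k-1}$, and define
\begin{equation*}
R_n = \sum_{k=1}^n \e_k^{\;2}, \qquad \dn = \frac{1}{R_n}\sum_{k=1}^n (\e_k - \e_{k-1})^2, \qquad U_n = \sum_{k=1}^n \e_k X_{k-p-1}.
\end{equation*}
These quantities and $T_n$ are almost surely well defined for $n>p$.

\begin{lem}
\label{LemId}
For $t \in \dR^p$, let $b(t) = 2\,(1,-t_1,\ldots,-t_{p-1})\, S\, t$. Set $W_n = R_n(\dn-2)$ and $B_n = \e_n^{\;2} + b(\tn)$. Then
\begin{equation}
\label{Id}
W_n = 2\, \tp\, U_n - B_n,
\end{equation}
and consequently
\begin{equation}
\label{IdT}
T_n = n \left( \frac{U_n}{R_n} - \frac{B_n}{2\, \tp R_n} \right)^{2}.
\end{equation}
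\end{lem}

\begin{proof}
See Appendix A.
\end{proof}

This elementary identity explains our results. The ratio $U_n/R_n$ estimates $\gamma$ and carries the evidence against the null hypothesis. In the Durbin-Watson statistic, it is multiplied by $\tp$ before the boundary term $B_n$ is subtracted. At a critical alternative, $n\tp$ behaves like a centered random walk. The boundary term can then cancel the signal, either because this walk is close to zero or because the last residual is of order $n^{1/4}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ON THE POWER OF THE H-TEST}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix a critical alternative. With the convention $\theta_0^*=-1$, define the positive constants $s$ and $\kappa$ by
\begin{equation}
\label{Kappa}
s^2 = \frac{1+\gamma^2-2\gamma\,\theta_{p-1}^*}{1-\gamma^2}, \qquad
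\kappa = \frac{\dE\big| (\veps^*)^2 + b(\theta^*) \big|}{\sqrt{2\pi}\, \gamma^2\, \tau^2\, s}.
\end{equation}
The test of \cite{P13} accepts the null hypothesis when $T_n \leq x_a$, where $x_a$ is the $(1-a)$-quantile of the $\chi^2_1$ distribution. We first give the exact order and the constant of its type II error.

\begin{thm}
\label{ThmPower}
Assume \textnormal{(H1)}. At a critical alternative, $T_n/n$ converges in probability to $\gamma^2$ and, for all $x>0$,
\begin{equation}
\lim_{n \to \infty} n\, \dP(T_n \leq x) = \kappa \sqrt{x}.
\end{equation}
\end{thm}

\begin{rem}
When $S=0$, we have $\kappa = (\sqrt{2\pi}\,\gamma^2 s)^{-1}$, whatever the distribution of the innovations.
\end{rem}

These probabilities just fail to be summable. The next result shows that the wrong decisions never stop, and counts them.

\begin{thm}
\label{ThmCount}
Assume \textnormal{(H1)} and that $\xi_1$ has finite moments of all orders. At a critical alternative, for all $x>0$,
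\begin{equation}
\lim_{n \to \infty} \frac{1}{\log n} \sum_{k=p+1}^n \ind_{\{T_k \leq x\}} = \kappa \sqrt{x} \quad \textnormal{a.s.}
\end{equation}
In particular, $\liminf T_n = 0$ almost surely.
\end{thm}

\begin{rem}
For such innovations, the almost sure conclusion of Theorem 4.4 of \cite{P13} is thus false at every critical alternative. Taking $x$ rational in Theorem \ref{ThmCount}, we even see that almost surely every nonnegative number is a limit point of $(T_n)$.
\end{rem}

\begin{proof}
Both theorems are proved in Appendix B.
\end{proof}

For $p=1$, the critical alternatives are the pairs $\rho=-\theta \neq 0$ singled out in \cite{BP13}. Then $\gamma=\theta^2$, $b(\theta^*)=0$ for every $S$, and
\begin{equation*}
\kappa = \frac{1}{\theta^4} \sqrt{\frac{1-\theta^2}{2\pi(1+\theta^2)}}.
\end{equation*}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ON THE BEST DURBIN-WATSON TEST}
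%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We call \textit{Durbin-Watson test} any measurable function $\psi_n$ of $(\tn, R_n, \dn)$ with values in $[0,1]$, interpreted as the probability of rejection. This class contains the test of Section 3, its versions with critical values computed from $(\tn,R_n)$, and its combinations with a preliminary test based on $\tn$.

Fix a critical alternative and a compact neighborhood $\cK$ of $\eta^*=(\theta^*,\tau^2)$ in $\Theta_p \times (0,\infty)$, which may be arbitrarily small or large. The null models are the processes \eqref{Model} with $\rho=0$ and the same density $f$, whose coefficient vector $\vartheta$ and innovation variance $v$ satisfy $(\vartheta,v) \in \cK$ and $\vartheta_p \neq 0$. Let $\alpha_n(\psi_n)$ be the supremum of $\dE[\psi_n]$ over these models, and let $\beta_n(\psi_n)$ be the value of $\dE[1-\psi_n]$ at the fixed alternative. In the lower bounds, the test may depend on $f$, on $\cK$ and on the alternative.

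\begin{thm}
\label{ThmSum}
Assume \textnormal{(H2)}. At a critical alternative, there exist $c,C>0$ such that, for $n$ large enough,
\begin{equation}
\frac{c}{\sqrt{n}} \leq \inf_{\psi_n} \big( \alpha_n(\psi_n) + \beta_n(\psi_n) \big) \leq \frac{C}{\sqrt{n}},
\end{equation}
where the infimum is taken over all Durbin-Watson tests.
\end{thm}

\begin{rem}
\label{RemBench}
The testing problem itself is easy. By \eqref{Id}, $U_n$ is a function of $(\tn,R_n,\dn)$ and $\e_n$. By \eqref{G} and Lemma \ref{LemConc} below, the test that rejects when $|U_n|/R_n > |\gamma|/2$ has both errors $o(1/n)$ under \textnormal{(H1)}, and $O(e^{-cn})$ for Gaussian innovations.
\end{rem}

We now fix a level $0<a<1$ and minimize the type II error alone. With $q_a$ given by \eqref{qa}, let $\psi_n^*$ be the test that rejects if
\begin{equation}
\label{OptTest}
T_n > \wh{x}_n \qquad \text{or} \qquad -n^{-1/4} \leq \sgn(\gamma) \sqrt{n}\; \tp \leq q_a,
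\end{equation}
where $\wh{x}_n = x_a$ if $|\tp|>n^{-1/4}$, and $\wh{x}_n=\sqrt{n}$ otherwise. It depends on the alternative only through the sign of $\gamma$. At any fixed parameter with $\theta_p^* \neq 0$, it agrees with the test of \cite{P13} with probability tending to one.

\begin{thm}
\label{ThmGauss}
Assume that the innovations are Gaussian, and fix a critical alternative. Every sequence of Durbin-Watson tests with $\limsup \alpha_n(\psi_n) \leq a$ satisfies
\begin{equation}
\label{GaussLow}
\liminf_{n \to \infty} \frac{1}{\sqrt{n}} \log \beta_n(\psi_n) \geq -|\gamma|\, q_a.
\end{equation}
This bound is attained: we have $\limsup \alpha_n(\psi_n^*) \leq a$ and
\begin{equation}
\label{GaussUp}
\lim_{n \to \infty} \frac{1}{\sqrt{n}} \log \beta_n(\psi_n^*) = -|\gamma|\, q_a.
\end{equation}
\end{thm}

For other innovations, we have a lower bound in terms of the density at distance $n^{1/4}$.

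\begin{thm}
\label{ThmTail}
Assume \textnormal{(H2)}, and fix a critical alternative. There exist $c,C>0$ such that every sequence of Durbin-Watson tests with $\limsup \alpha_n(\psi_n) \leq a$ satisfies, for $n$ large enough,
\begin{equation}
\beta_n(\psi_n) \geq c\, n^{-1/4} \min_{|y| \leq C n^{1/4}} f(y).
\end{equation}
In particular, $\beta_n(\psi_n) \geq c\, n^{-(\nu+2)/4}$ for Student innovations with $\nu>4$ degrees of freedom.
\end{thm}

\begin{rem}
The supremum in the definition of $\alpha_n$ matters. If the level is only required in the limit at each fixed null model with $\vartheta_p \neq 0$, one may reject whenever $|\tp| \leq \delta_n$ for a sequence $\delta_n$ tending slowly to zero, and the lower bounds disappear. The size of such a test tends to one.
\end{rem}

\begin{proof}
Theorems \ref{ThmSum} to \ref{ThmTail} are proved in Appendix C.
\end{proof}

For $p=1$, we always have $\gamma=\theta^2>0$. With Gaussian innovations, a single test is therefore optimal at all critical alternatives, with type II error $\exp(-(\theta^2 q_a+o(1))\sqrt{n})$. At the $5\%$ level, $q_a$ is close to $0.125$.

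%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSION}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For Gaussian innovations and a fixed level, three rates appear at a critical alternative. The test of \cite{P13} has a type II error of order $1/n$. The best Durbin-Watson test has a type II error exponentially small in $\sqrt{n}$. A test that also uses the last residual has a type II error exponentially small in $n$. The procedure of \cite{P13} can thus be improved, but an exponential rate is out of reach as long as the data are reduced to $(\tn,R_n,\dn)$. We have not shown that Theorem \ref{ThmTail} is sharp for heavy tails, nor that a fourth moment suffices in Theorem \ref{ThmCount}. Discrete innovations, and the pathological cases of \cite{P18} for noises of order two or more, also remain to be studied.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
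\section*{Appendix A}
\begin{center}
{\small PRELIMINARY CALCULATIONS}
\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\medskip
\begin{center}
{\bf A.1. Proof of Lemma \ref{LemId}.}
\end{center}

The definition of $\tn$ gives $\sum_{k=1}^n \Phi_{k-1}\e_k = S\tn$. For $1 \leq k \leq n$, we also have
\begin{equation*}
\e_{k-1} = \big(1,-\wh{\theta}_{1,n},\ldots,-\wh{\theta}_{p-1,n}\big)\, \Phi_{k-1} - \tp X_{k-p-1}.
\end{equation*}
Hence $2\sum_{k=1}^n \e_k \e_{k-1} = b(\tn) - 2\tp U_n$. Since $\e_0=0$, the numerator of $\dn$ equals $2R_n - \e_n^{\;2} - 2\sum_{k=1}^n \e_k\e_{k-1}$. This proves \eqref{Id}, and \eqref{IdT} follows. \hfill $\square$

\medskip
\begin{center}
{\bf A.2. The Gram matrix.}
\end{center}

Let $\Psi_k = (X_k,\ldots,X_{k-p-1})'$ and
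\begin{equation*}
Q_n = \sum_{k=1}^n \Psi_k\Psi_k', \qquad M_n = \sum_{k=1}^n \Phi_{k-1}V_k.
\end{equation*}
Denote by $\Gamma$ and $\Gamma_p$ the stationary covariance matrices of $\Psi_k$ and $\Phi_k$. They are positive definite Toeplitz matrices that depend smoothly on $(\theta^*,\tau^2,\gamma)$, and $\Gamma_p$ commutes with $J$. By the definitions of Section 2, there is a rational map $\cG$, smooth near each $(\Gamma,0)$, such that
\begin{equation}
\label{G}
\Big( \tn, \frac{R_n}{n}, \frac{U_n}{n} \Big) = \cG\Big( \frac{Q_n}{n}, \frac{S}{n} \Big), \qquad \cG(\Gamma,0) = (\theta^*,\tau^2,\gamma\tau^2).
\end{equation}
The second equality holds for all values of the parameters, so it can be differentiated. If $\theta_p^*=0$, the best predictors of orders $p-1$ and $p$ coincide, and the Yule-Walker equations give
\begin{equation}
\label{Column}
\Gamma_p^{-1} e_1 = \tau^{-2}\, (1,-\theta_1^*,\ldots,-\theta_{p-1}^*)', \qquad \Gamma_p^{-1}e_p = J\,\Gamma_p^{-1}e_1.
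\end{equation}

With $\xi_k=0$ for $k \leq 0$, we have $X_k = \sum_{j \geq 0} \mu_j \xi_{k-j}$. Uniformly on compact sets of parameters, the coefficients $\mu_j$ and their first two derivatives with respect to the parameters are $O(\varrho^j)$ for some $\varrho<1$. We say that a family of quadratic forms is \textit{bounded} if the operator norms of their matrices are bounded. The entries of $Q_n$ and of its first two derivatives with respect to the parameters are bounded quadratic forms in $(\xi_1,\ldots,\xi_n)$. Moreover, $\dE[Q_n]=n\Gamma+O(1)$, and the same relation holds for first derivatives.

The next lemma is the main decomposition of \cite[Appendix B]{P13}, with an explicit remainder.

\begin{lem}
\label{LemDec}
With a deterministic constant in the remainder,
\begin{equation*}
S_{n-1}(\tn-\theta^*) = (I-\gamma J)^{-1} M_n + O\big(1+\Vert \Psi_n \Vert^2\big).
\end{equation*}
\end{lem}

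\begin{proof}
Let $\wh{c}_i = \sum_{k=1}^n X_kX_{k-i}$, $\wh{c} = (\wh{c}_1,\ldots,\wh{c}_p)'$ and $\wh{C} = (\wh{c}_{|i-j|})_{1 \leq i,j \leq p}$. The $(i,j)$ entry of $Q_n$ is $\wh{c}_{|i-j|}+O(\Vert \Psi_n \Vert^2)$. Up to the stated remainder, the left-hand side is therefore $\wh{c}-\wh{C}\theta^*$, while by \eqref{AR}, $M_n$ is $\wh{c} - \wh{C}\phi - \gamma J\wh{c}$. The latter vector equals $(I-\gamma J)(\wh{c}-\wh{C}\theta^*)$, because $\wh{C}$ commutes with $J$.
\end{proof}

\begin{lem}
\label{LemConc}
Assume that $\dE[\xi_1^4]<\infty$, and let $\delta>0$. Uniformly over a bounded family of quadratic forms $F$ in $(\xi_1,\ldots,\xi_r)$, the variance of $F$ is $O(r)$ and
\begin{equation*}
\dP\big( |F-\dE[F]| > \delta r \big) = o(1/r).
\end{equation*}
This probability is $O(r^{-k})$ for every $k$ if all moments are finite, and $O(e^{-cr})$ in the Gaussian case.
\end{lem}

\begin{proof}
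The Gaussian case is the Hanson-Wright inequality \cite{RV13}. In general, write
\begin{equation*}
F-\dE[F] = \sum_i a_{ii}(\xi_i^2-1) + 2\sum_i \xi_i \sum_{j<i} a_{ij}\xi_j,
\end{equation*}
where $|a_{ii}| \leq C$ and $\sum a_{ij}^2 \leq Cr$. For $k \geq 2$, the inequalities of Burkholder \cite{HH80} and Minkowski give $\Vert \sum d_i \Vert_{L^k}^2 \leq C_k \sum \Vert d_i \Vert_{L^k}^2$ for martingale differences $(d_i)$. Applying this twice, the second sum is $O(\sqrt{r})$ in $L^k$ if $\xi_1 \in L^k$. The first sum is $O(\sqrt{r})$ in $L^k$ if $\xi_1 \in L^{2k}$. This proves everything except the bound $o(1/r)$ for the first sum. For that bound, split $\xi_i^2-1$ into a centered bounded variable and a centered variable of variance at most $\epsilon$. Markov's inequality, at order four for the first part and at order two for the second, gives $C_\epsilon\, r^{-2} + C\epsilon/r$, and $\epsilon$ is arbitrary.
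\end{proof}

\begin{lem}
\label{LemNull}
Assume \textnormal{(H1)}. Consider models with $\rho=0$ whose coefficients and variances $(\vartheta^{(n)},v_n)$ converge to $(\vartheta,v) \in \Theta_p \times (0,\infty)$. Then $\sqrt{n}(\tn-\vartheta^{(n)})$, $\sqrt{n}(R_n/n-v_n)$ and $B_n$ are tight, and $\sqrt{n}\,U_n/R_n$ is asymptotically $\cN(0,1)$. If $\vartheta_p=0$, then $\sqrt{n}(\tp-\vartheta_p^{(n)})$ is also asymptotically $\cN(0,1)$.
\end{lem}

\begin{proof}
Build all models from the same $(\xi_k)$. The entries of $Q_n$ at $(\vartheta^{(n)},v_n)$ and at $(\vartheta,v)$ differ by quadratic forms of operator norm $o(1)$, hence of variance $o(n)$. By \eqref{G} and the delta method, it is enough to treat a constant sequence for the normalized statistics. Their tightness follows from Lemma \ref{LemConc}, and that of $B_n$ follows from $\dE\Vert \Psi_n \Vert^2 \leq C$. By Lemma \ref{LemDec},
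\begin{equation*}
\sqrt{n}(\tn-\vartheta) = \Gamma_p^{-1}\frac{M_n}{\sqrt{n}} + o_P(1), \qquad U_n = \sum_{k=1}^n \big(X_{k-p-1}-\vartheta' J \Phi_{k-1}\big)V_k + o_P(\sqrt{n}).
\end{equation*}
The backward prediction error in the last sum has stationary variance $v$. We conclude by the martingale central limit theorem and \eqref{Column}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix B}
\begin{center}
{\small PROOFS OF THE RESULTS ON THE H-TEST}
\end{center}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\medskip
\begin{center}
{\bf B.1. An integration by parts.}
\end{center}

Assume (H1) and let $\ell=-f'/f$. Then $f$ is bounded, $\dE[\ell(\xi_1)]=0$, $\dE[\xi_1\ell(\xi_1)]=1$ and $\dE[\ell(\xi_1)^2]<\infty$. Let $0 \leq m<n$ and $r=n-m$. We freeze the past $V_1,\ldots,V_m$, and we denote by $\dE_m$ and $\dP_m$ integration with respect to $V=(V_{m+1},\ldots,V_n)$. Define
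\begin{equation*}
u_k = e_p'(I-\gamma J)\Phi_{k-1}, \qquad \partial = \sum_{k=m+1}^n u_k \frac{\partial}{\partial V_k}, \qquad \Lambda = \frac{1}{\sigma}\sum_{k=m+1}^n u_k\, \ell(\xi_k).
\end{equation*}
As $u_k$ does not depend on $V_k$, every Lipschitz function $F$ of $V$ with compact support satisfies
\begin{equation}
\label{IBP}
\dE_m[\partial F] = \dE_m[F\Lambda].
\end{equation}
For $k>m$, the sequence $(\partial X_k)$ solves \eqref{AR} with $u_k$ in place of $V_k$. When $\Psi_m=0$, it follows from \eqref{Reparam} that $\partial X_k$ is the derivative of $X_k$ with respect to $\theta_p^*$. Let $\dot{\Gamma}$ be the derivative of $\Gamma$ with respect to $\theta_p^*$, let $\zeta = 1+\Vert \Psi_n \Vert^2+\Vert \partial \Psi_n \Vert^2$, and define $\Delta \geq 0$ by
\begin{equation}
\label{Delta}
\Delta^2 = \Big\Vert \frac{Q_n}{n}-\Gamma \Big\Vert^2 + \Big\Vert \frac{\partial Q_n}{r}-\dot{\Gamma} \Big\Vert^2 + \Big( \frac{\Vert V \Vert^2}{r}-\sigma^2 \Big)^2 + \frac{\zeta^2}{r^2}.
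\end{equation}
The linear map $(\Psi_m,V) \mapsto (u_k)_{m<k \leq n}$ has bounded operator norm. Hence $\partial$ maps bounded quadratic forms in $(\Psi_m,V)$ to bounded quadratic forms. This applies to $\Vert V \Vert^2$, to $\zeta-1$, and to the entries of $Q_n-Q_m$ and of $\partial Q_n$.

\begin{lem}
\label{LemBad}
Let $\delta>0$.
\begin{itemize}
\item[(a)] If $m=o(n)$ and the frozen pasts satisfy $Q_m=o(n)$, then $\dP_m(\Delta>\delta)=o(1/n)$. For $m=0$, this holds uniformly on compact sets of parameters.
\item[(b)] If all moments are finite, then $\dP(\Delta>\delta)+\dP(\Vert \Psi_m \Vert^2>r) = O(r^{-k})$ for every $k$, uniformly in $m$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Delta_0$ be defined as $\Delta$, with $(Q_n-Q_m)/r$ in place of $Q_n/n$. If $\Psi_m=0$, the four quantities that are squared in $\Delta_0^2$ have means $O(1/r)$, and Lemma \ref{LemConc} applies to them. Setting $\Psi_m$ to zero changes a bounded quadratic form by at most $C\Vert \Psi_m \Vert(\Vert \Psi_m \Vert+\Vert V \Vert)$. This is $o(r)$ if $\Vert \Psi_m \Vert^2=o(r)$ and $\Vert V \Vert^2 \leq 2\sigma^2 r$. The bounds of Lemma \ref{LemConc} therefore hold for $\dP_m(\Delta_0>\delta/2)$ whenever $\Vert \Psi_m \Vert^2=o(r)$.

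In case (a), $\Vert \Psi_m \Vert^2 \leq \operatorname{tr}(Q_m)=o(r)$ and $\Delta \leq \Delta_0+o(1)$. In case (b), we use $\Delta \leq \Delta_0+\Vert Q_n/n-\Gamma \Vert$, Lemma \ref{LemConc} for $Q_n$, and $\dP(\Vert \Psi_m \Vert^2>\sqrt{r})=O(r^{-k})$.
\end{proof}

From now on, $\delta>0$ is small. Let $\chi$ be a smooth function of $\Delta^2$ with values in $[0,1]$, equal to $1$ if $\Delta \leq \delta/2$ and to $0$ if $\Delta \geq \delta$. Constants that depend on $\delta$ carry it as a subscript. On $\{\Delta \leq \delta\}$, we have $1/n \leq \zeta/r \leq \delta$. Thus \eqref{G} and its derivative with respect to $\theta_p^*$ yield, on this set,
\begin{equation}
\label{Good}
\begin{gathered}
\Big( \tn, \frac{R_n}{n}, \frac{U_n}{n} \Big) = (\theta^*,\tau^2,\gamma\tau^2)+O(\delta), \qquad n\,\partial\tn = r\,(e_p+O(\delta)),\\
\partial U_n = O(r), \qquad |B_n|+|\partial B_n| \leq C\zeta \leq C\delta r.
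\end{gathered}
\end{equation}

\begin{lem}
\label{LemIBP}
Let either $Y=n\tp$ at an arbitrary parameter, or $Y=W_n/(2\gamma\tau^2)$ at a critical alternative. For $\lambda>0$, set
\begin{equation*}
A(\lambda) = \{ |Y| \leq \lambda |B_n| \}, \qquad H = \sgn(Y)\min\big( |Y|/\lambda,\, |B_n| \big).
\end{equation*}
If $\delta$ is small enough and $\Vert \Psi_m \Vert^2 \leq r$, then
\begin{equation}
\label{Key}
\frac{r}{\lambda}\,(1+O(\delta))\, \dE_m\big[\chi \ind_{A(\lambda)}\big] = \dE_m[\chi H\Lambda]+O_\delta(1)
\end{equation}
and
\begin{equation}
\label{Anti}
\dE_m\big[\chi \ind_{A(\lambda)}\big] \leq C_\delta\, \frac{\lambda}{\sqrt{r}}.
\end{equation}
The constants do not depend on $m$, $n$, $\lambda$ or the past. For $Y=n\tp$, they are uniform on compact sets of parameters.
\end{lem}

\begin{proof}
In both cases, \eqref{Good} and \eqref{Id} give $\partial Y=r(1+O(\delta))$ on $\{\Delta \leq \delta\}$. In the second case, this uses $\tp=O(\delta)$. On the same set, $\Vert \Psi_m \Vert^2+\Vert V \Vert^2 \leq Cr$, so all bounded quadratic forms are $O(r)$ and $|\partial\chi| \leq C_\delta$.

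In $\Psi_n$ and $\partial\Psi_n$, the coefficients of $V_{n-j}$ decrease geometrically in $j$, and those of $\Psi_m$ decrease geometrically in $r$. Using the fourth moment, and the orthogonality of the terms of $\Lambda$, we get
\begin{equation}
\label{Moments}
\dE_m[\zeta^2] \leq C, \qquad \dE_m[\Lambda^2] \leq Cr.
\end{equation}
The function $\chi H$ is Lipschitz with compact support. Almost everywhere on this support, $\partial H=\partial Y/\lambda$ on $A(\lambda)$, and $|\partial H| \leq |\partial B_n|$ outside $A(\lambda)$. Since $|H| \leq |B_n|$,
\begin{equation*}
\big| \partial(\chi H) - \lambda^{-1}\chi \ind_{A(\lambda)}\, \partial Y \big| \leq C_\delta\, \zeta.
\end{equation*}
Then \eqref{Key} follows from \eqref{IBP}. By the Cauchy-Schwarz inequality and \eqref{Moments}, the right-hand side of \eqref{Key} is at most $C_\delta\sqrt{r}$, which proves \eqref{Anti}.
\end{proof}

\medskip
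\begin{center}
{\bf B.2. Proof of Theorem \ref{ThmPower}.}
\end{center}

Let $A_n=\{T_n \leq x\}$. We prove a conditional statement, which will also be used in the next subsection. For any sequence $m=o(n)$ and any frozen pasts such that $Q_m=o(n)$ and $M_m=o(\sqrt{n})$,
\begin{equation}
\label{Cond}
\lim_{n \to \infty} n\,\dP_m(A_n) = \kappa\sqrt{x}.
\end{equation}
The theorem corresponds to $m=0$.

Take $Y=W_n/(2\gamma\tau^2)$. By \eqref{Id}, the event $A_n$ can be written as $|W_n| \leq \omega_n|W_n+B_n|$, where $\omega_n=\sqrt{x/n}\;R_n/|U_n|$. If $\omega_n<1$, this inequality is implied by $|W_n| \leq \omega_n|B_n|/(1+\omega_n)$, and it implies $|W_n| \leq \omega_n|B_n|/(1-\omega_n)$. Hence, on $\{\Delta \leq \delta\}$ and for $n$ large enough,
\begin{equation}
\label{Sandwich}
A(\lambda_-) \subset A_n \subset A(\lambda_+), \qquad \lambda_\pm = \frac{1 \pm C\delta}{2\gamma^2\tau^2}\sqrt{\frac{x}{n}}.
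\end{equation}

We now evaluate $\dE_m[\chi H\Lambda]$ for $\lambda=\lambda_\pm$. All limits are taken under $\dP_m$. By Lemmas \ref{LemDec} and \ref{LemBad}, and by \eqref{Moments},
\begin{equation*}
\sqrt{n}\;\tp = e_p'\,\Gamma_p^{-1}(I-\gamma J)^{-1}\,\frac{M_n-M_m}{\sqrt{n}}+o_P(1).
\end{equation*}
Replace $(\Phi_k)$ by a stationary version with the same innovations after time $m$. This changes $M_n-M_m$ and $\Lambda$ by terms whose second moments are $O(1+\Vert \Psi_m \Vert^2)=o(n)$. The central limit theorem for stationary, ergodic, square-integrable martingale differences \cite{HH80} thus applies to $(M_n-M_m,\Lambda)/\sqrt{n}$. The limiting covariance of the first component is $\sigma^2\Gamma_p$, and its covariance with the second one is $\Gamma_p(I-\gamma J)e_p$. Moreover, up to $o_P(1)$, $\e_n$ is a function of the last $\lfloor \sqrt{n} \rfloor$ innovations, whose contribution to the two normalized martingales is negligible. Therefore,
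\begin{equation}
\label{Joint}
\Big( \sqrt{n}\;\tp,\ \frac{\Lambda}{\sqrt{n}},\ B_n \Big) \overset{\mathcal{L}}{\longrightarrow} \big( Z,\ L,\ (\veps^*)^2+b(\theta^*) \big),
\end{equation}
where $(Z,L)$ is a centered Gaussian vector independent of $\veps^*$, with $\dE[ZL]=1$. Since $(I-\gamma J)^{-1}e_p=(e_p+\gamma e_1)/(1-\gamma^2)$, we obtain from \eqref{Column} that
\begin{equation*}
\dE[Z^2] = \frac{\sigma^2}{(1-\gamma^2)^2}\,(e_p+\gamma e_1)'\,\Gamma_p^{-1}(e_p+\gamma e_1) = s^2.
\end{equation*}
In particular $s>0$, so $|n\tp| \to \infty$ in probability, and \eqref{IdT} shows that $T_n/n \to \gamma^2$ in probability.

Next, $Y/\sqrt{n}=\sqrt{n}\,\tp+o_P(1)$. Hence $\chi H=\sgn(Y)|B_n|$ with probability tending to one. The variables $\Lambda^2/n$ converge in law to $L^2$ and their means converge to $\dE[L^2]$, so they are uniformly integrable. As $|\chi H| \leq C\zeta$ is bounded in $L^2$, the products $\chi H\Lambda/\sqrt{n}$ are uniformly integrable. Since $\dE[L \,|\, Z]=Z/s^2$, it follows from \eqref{Joint} that
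\begin{equation*}
\lim_{n \to \infty} \frac{\dE_m[\chi H\Lambda]}{\sqrt{n}} = \frac{1}{s}\sqrt{\frac{2}{\pi}}\;\dE\big|(\veps^*)^2+b(\theta^*)\big| = 2\gamma^2\tau^2\kappa.
\end{equation*}
As $r \sim n$, we deduce from \eqref{Key} that $n\,\dE_m[\chi\ind_{A(\lambda_\pm)}]=\kappa\sqrt{x}\,(1+O(\delta))+o(1)$. Furthermore, $\dE_m[1-\chi]=o(1/n)$ by Lemma \ref{LemBad}. Using \eqref{Sandwich} and letting $\delta$ tend to zero, we obtain \eqref{Cond}. \hfill $\square$

\medskip
\begin{center}
{\bf B.3. Proof of Theorem \ref{ThmCount}.}
\end{center}

Set $A_n=\emptyset$ for $n \leq p$, and let $N_j$ be the number of integers $2^j<n \leq 2^{j+1}$ for which $A_n$ occurs. We first show that
\begin{equation}
\label{Second}
\sup_j \dE[N_j^2]<\infty.
\end{equation}
Fix a small $\delta$, let $n$ be large, and let $n/2 \leq m<n$. By Theorem \ref{ThmPower}, $\dP(A_m) \leq C/n$. If $r=n-m \geq n^{1/5}$, then \eqref{Sandwich}, \eqref{Anti} and Lemma \ref{LemBad}(b) give
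\begin{equation}
\label{Far}
\dP(A_m \cap A_n) \leq \frac{C}{n\sqrt{nr}}+\frac{C}{n^3}.
\end{equation}

For smaller gaps, we only use the last innovation. Outside an event of probability $O(n^{-3})$,
\begin{equation*}
\Vert Q_{n-1}/n-\Gamma \Vert \leq \delta, \qquad \Vert \Psi_{n-1} \Vert^2 \leq n^{1/10}, \qquad V_n^2 \leq n^{1/10}.
\end{equation*}
Under these three conditions, $A_n$ implies $|W_n| \leq C|B_n|/\sqrt{n} \leq Cn^{-2/5}$. Now freeze $V_1,\ldots,V_{n-1}$ satisfying the first two conditions. Then $\tn$, $U_n$ and $\e_n$ are affine functions of $V_n$, with respective slopes
\begin{equation*}
S_{n-1}^{-1}\Phi_{n-1}=O\big(\Vert \Psi_{n-1} \Vert/n\big), \qquad O\big(\Vert \Psi_{n-1} \Vert\big), \qquad 1-\Phi_{n-1}'S_{n-1}^{-1}\Phi_{n-1}.
\end{equation*}
By \eqref{Id}, $W_n$ is a polynomial of degree two in $V_n$, with leading coefficient $-1+O(n^{-9/10})$. The set where its modulus is at most $Cn^{-2/5}$ has Lebesgue measure $O(n^{-1/5})$. As $f$ is bounded, we get
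\begin{equation}
\label{Near}
\dP(A_m \cap A_n) \leq Cn^{-6/5}.
\end{equation}
We sum \eqref{Near} over $r<n^{1/5}$ and \eqref{Far} over the other values of $r$. This gives $\sum_{n/2 \leq m<n}\dP(A_m \cap A_n) \leq C/n$, and \eqref{Second} follows.

Let $\cF_m=\sigma(V_1,\ldots,V_m)$ and, for $j \geq 1$, let $d_j=\lceil j^{1/4} \rceil$ and $m_j=2^{j-d_j}$. Almost surely, $Q_m=O(m)$ by the strong law for $\sum V_k^2$. We also have $M_m=o(\sqrt{m}\log m)$ almost surely, by Kronecker's lemma applied to the $L^2$-bounded martingale $\sum_{k \geq 2}\Phi_{k-1}V_k/(\sqrt{k}\log k)$. Since $j2^{-d_j/2} \to 0$, we can apply \eqref{Cond} along almost every path, with $m=m_j$ for $2^j<n \leq 2^{j+1}$. Summing over these $n$, we find
\begin{equation}
\label{CondMean}
\lim_{j \to \infty}\dE[N_j \,|\, \cF_{m_j}]=\kappa\sqrt{x}\,\log 2 \quad \text{a.s.}
\end{equation}
Let $\widetilde{N}_j=N_j-\dE[N_j \,|\, \cF_{m_j}]$. If $i<j-d_j$, then $\widetilde{N}_i$ is $\cF_{m_j}$-measurable, hence orthogonal to $\widetilde{N}_j$. By \eqref{Second}, the second moment of $k^{-1}\sum_{j \leq k}\widetilde{N}_j$ is $O(k^{-3/4})$, which is summable along $k=i^2$. Together with \eqref{CondMean}, this shows that $k^{-1}\sum_{j \leq k}N_j \to \kappa\sqrt{x}\log 2$ almost surely along the squares. The counting function is nondecreasing and $(i+1)^2/i^2 \to 1$, so the theorem follows. \hfill $\square$

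%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix C}
\begin{center}
{\small PROOFS OF THE RESULTS ON THE BEST TEST}
\end{center}
\setcounter{section}{3}\setcounter{equation}{0}\setcounter{lem}{0}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\medskip
\begin{center}
{\bf C.1. A change of variables.}
\end{center}

Assume (H2), so that $\ell$ is Lipschitz. Recall that $\eta^*=(\theta^*,\tau^2)$ with $\theta_p^*=0$, and set
\begin{equation*}
Z_n=\sqrt{n}\,\big( (\tn,R_n/n)-\eta^* \big) \in \dR^{p+1}.
\end{equation*}
A Durbin-Watson test is a function of $(Z_n,W_n)$, which we still denote by $\psi_n$.

For $g \in \{0,\gamma\}$ and $h \in \dR^{p+1}$, let $\dP_{h,g}$ be the law of $(X_1,\ldots,X_n)$ when the parameters $(\theta^*,\tau^2,\gamma)$ are replaced by $(\eta,g)$, with $\eta=\eta^*+h/\sqrt{n}$. Thus $\dP_{0,\gamma}$ is the alternative, and $\dP_{h,0}$ is a null model if $h_p \neq 0$ and $n$ is large. We build all these samples from the same $\xi_1,\ldots,\xi_n$. For $h=0$, we can write
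\begin{equation*}
X_n-{\theta^*}'\Phi_{n-1}=\sum_{j \geq 0}\pi_j\,\xi_{n-j}, \qquad \pi_0=\tau\sqrt{1-g^2}, \qquad \sum_{j \geq 0}\pi_j^2=\tau^2.
\end{equation*}
Given a fixed integer $d \geq 0$, we regard $y=(y_0,\ldots,y_d)=(\xi_n,\ldots,\xi_{n-d})$ as a free variable.

\begin{lem}
\label{LemChange}
Let $g \in \{0,\gamma\}$, $d \geq 0$, $K \geq 1$ and $\delta>0$. There exist constants $K_1>K$ and $C$, and events $\Omega_n$ depending only on $\xi_1,\ldots,\xi_{n-d-1}$, such that for $n$ large enough $\dP(\Omega_n) \geq 1-\delta$ and the following holds on $\Omega_n$, for all $\Vert y \Vert \leq Kn^{1/4}$.
\begin{itemize}
\item[(a)] The map $h \mapsto Z_n(h,y)$ is a diffeomorphism from $\{\Vert h \Vert<K_1\}$ onto a set containing $\{\Vert z \Vert \leq K\}$, with Jacobian determinant between $1/2$ and $2$.
\item[(b)] For $\Vert z \Vert \leq K$, let $w(z,y)$ and $\e(z,y)$ be the values of $W_n$ and $\e_n$ at the preimage of $z$. Then
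\begin{equation*}
\Big| \e-\sum_{j=0}^d \pi_jy_j \Big| \leq C, \quad \big| w-2g\tau^2\sqrt{n}\,z_p+\e^{\;2} \big| \leq C, \quad \Big| \frac{\partial w}{\partial y_0}+2\pi_0\,\e\, \Big| \leq Cn^{-1/4}.
\end{equation*}
If $g=0$, we also have $|\e-\tau y_0| \leq Cn^{-1/4}$.
\item[(c)] For $\Vert h \Vert<K_1$, the ratio $d\dP_{0,g}/d\dP_{h,g}$ is at least $1/C$ at the sample built from $h$ and $(\xi_k)$.
\end{itemize}
\end{lem}

\begin{proof}
Here $\Gamma$ and $\nabla_\eta\Gamma$ are evaluated at $(\eta^*,g)$. Let $\Omega_n$ be the event on which, for $h=0$ and $y=0$,
\begin{equation*}
\sum_{k=1}^n\xi_k^2 \leq 2n, \qquad \sum_{j \geq 0}\varrho^j|\xi_{n-j}| \leq C_0,
\end{equation*}
and the four quantities
\begin{equation}
\label{Four}
Q_n-n\Gamma, \quad \nabla_\eta Q_n-n\nabla_\eta\Gamma, \quad \sum_{k=1}^n\big(1-\xi_k\ell(\xi_k)\big), \quad \sum_{k=1}^n\ell(\xi_k)\Psi_{k-1}
\end{equation}
have norm at most $C_0\sqrt{n}$. These quantities have second moments $O(n)$, so $\dP(\Omega_n) \geq 1-\delta$ for $C_0$ and $n$ large. The rest of the proof is deterministic.

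On $\Omega_n$, for $\Vert y \Vert \leq Kn^{1/4}$ and $\eta$ near $\eta^*$, the vectors $\Psi_k$ and their gradients $\nabla_\eta\Psi_k$ are $O(n^{1/4})$ for $n-d-1 \leq k \leq n$. Hence, at $h=0$, the quantities \eqref{Four} remain $O(\sqrt{n})$ for all such $y$. By \eqref{G}, $\Vert Z_n(0,y) \Vert \leq C_1$ for some constant $C_1$. Choose $K_1>2(K+C_1)$.

The first two derivatives of $Q_n$ in $\eta$ are $O(n)$. Thus, for $\Vert h \Vert \leq K_1$, the first two quantities in \eqref{Four} are still $O(\sqrt{n})$. By \eqref{G} and its derivative in $\eta$,
\begin{equation}
\label{Jac}
\nabla_hZ_n=I_{p+1}+O(n^{-1/2}), \qquad U_n=ng\tau^2+O(\sqrt{n}), \qquad \nabla_hU_n=O(\sqrt{n}),
\end{equation}
where $I_{p+1}$ is the identity matrix of order $p+1$. The first estimate gives injectivity and the bounds on the Jacobian. For $\Vert z \Vert \leq K$, the map $h \mapsto h-Z_n(h,y)+z$ is a contraction of the closed ball of radius $2(K+C_1)$, and its fixed point $h(z,y)$ is a preimage of $z$. This proves (a).

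At $h(z,y)$, both $\eta-\eta^*$ and $\tn-\theta^*$ are $O(n^{-1/2})$. Hence
\begin{equation*}
\e=\sum_{j \geq 0}\pi_j\xi_{n-j}+O(n^{-1/4}).
\end{equation*}
The terms with $j>d$ contribute $O(1)$, and $\pi_j=0$ for all $j \geq 1$ when $g=0$. This proves both estimates on $\e$. As $\tp=z_p/\sqrt{n}$, the estimate on $w$ follows from \eqref{Id} and \eqref{Jac}.

At fixed $h$, the derivative of $Q_n$ in $y_0$ is $O(n^{1/4})$. The derivatives of $U_n$ and $Z_n$ in $y_0$ are therefore $O(n^{1/4})$ and $O(n^{-1/4})$, and $\partial h(z,y)/\partial y_0=O(n^{-1/4})$. When $y_0$ varies at fixed $z$, the estimator $\tn$ is constant, the total derivative of $U_n$ is $O(n^{1/4})$, and that of $\e_n$ is $\pi_0+O(n^{-1/2})$. Differentiating \eqref{Id} completes the proof of (b).

Finally, at the sample built from $h$, the standardized innovations computed under $\dP_{0,g}$ are $\xi_k+\iota_k$, where $\iota_k=\omega\xi_k+v'\Psi_{k-1}(h)$. Here $1+\omega$ is the ratio of the two innovation scales, and $|\omega|+\Vert v \Vert=O(n^{-1/2})$. In particular, $\sum \iota_k^2=O(1)$. By (H2), the logarithm of the likelihood ratio is
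\begin{equation*}
n\log(1+\omega)+\sum_{k=1}^n\log\frac{f(\xi_k+\iota_k)}{f(\xi_k)}=\omega\sum_{k=1}^n\big(1-\xi_k\ell(\xi_k)\big)-v'\sum_{k=1}^n\ell(\xi_k)\Psi_{k-1}(h)+O(1).
\end{equation*}
We have $\sum\Vert \Psi_{k-1}(h)-\Psi_{k-1}(0) \Vert^2=O(1)$ and $\sum\ell(\xi_k)^2=O(n)$. By the Cauchy-Schwarz inequality and the bounds on \eqref{Four}, both sums on the right-hand side are $O(\sqrt{n})$. This proves (c).
\end{proof}

Let $\varphi \geq 0$ be measurable. For each $\Vert h \Vert<K_1$, write $\dE_{0,g}[\varphi(Z_n,W_n)]$ as an expectation under $\dP_{h,g}$ and use (c). Averaging over $h$ and changing variables by (a), we obtain
\begin{equation}
\label{Minor}
\dE_{0,g}[\varphi(Z_n,W_n)] \geq c\,\dE\bigg[ \ind_{\Omega_n}\int_{\Vert z \Vert \leq K}\int_{\Vert y \Vert \leq Kn^{1/4}}\varphi\big(z,w(z,y)\big)\prod_{j=0}^df(y_j)\,dy\,dz \bigg].
\end{equation}
We shall combine this with an elementary inequality. If $w$ is of class $C^1$ on an interval $\mathcal{I}$, with $|w'| \leq D$, then for every measurable $\varphi \geq 0$,
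\begin{equation}
\label{Area}
\int_{\mathcal{I}}\varphi(w(t))\,dt \geq \frac{1}{D}\int_{w(\mathcal{I})}\varphi(t)\,dt.
\end{equation}

\medskip
\begin{center}
{\bf C.2. Proof of Theorem \ref{ThmSum}.}
\end{center}

Apply Lemma \ref{LemChange} to both values of $g$, with $d=0$, $K=1$ and $\delta=1/2$. Let
\begin{equation*}
\mathcal{Z}_n=\big\{ z : \Vert z \Vert \leq 1,\ |z_p| \leq n^{-1/2} \big\}.
\end{equation*}
For $z \in \mathcal{Z}_n$, we have $w=-\e^{\;2}+O(1)$ and $\e=\pi_0y_0+O(1)$. Hence there are constants $C_2$ and $L$, common to both values of $g$, such that $w(z,0) \geq -C_2$ and $w(z,L) \leq -C_2-1$. On $[0,L]$, the derivative $\partial w/\partial y_0$ is bounded and $f$ is bounded from below. By \eqref{Minor} and \eqref{Area}, under both $\dP_{0,0}$ and $\dP_{0,\gamma}$, the law of $(Z_n,W_n)$ is at least $c$ times the Lebesgue measure on $\mathcal{Z}_n \times [-C_2-1,-C_2]$. The volume of this set is of order $n^{-1/2}$. Consequently, for every Durbin-Watson test,
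\begin{equation*}
\dE_{0,0}[\psi_n]+\dE_{0,\gamma}[1-\psi_n] \geq \frac{c}{\sqrt{n}}.
\end{equation*}
For fixed $n$, the map $h \mapsto \dE_{h,0}[\psi_n]$ is continuous by Scheff\'e's lemma. Letting $h$ tend to zero with $h_p \neq 0$ shows that $\dE_{0,0}[\psi_n] \leq \alpha_n(\psi_n)$. This proves the lower bound.

For the upper bound, reject when $T_n>n\gamma^2/4$. We use subsection B.1 with $m=0$, at a null model or at the alternative. For $\delta$ small, on $\{\Delta \leq \delta\}$, the ratio $U_n/R_n$ is within $|\gamma|/4$ of $0$ in the first case and of $\gamma$ in the second. By \eqref{IdT}, a wrong decision then forces $|B_n| \geq |\gamma\,\tp|R_n/2$, hence $|n\tp| \leq C|B_n|$. By \eqref{Anti} with $Y=n\tp$ and Lemma \ref{LemBad}(a), each error probability is $O(n^{-1/2})$, uniformly over $\cK$. \hfill $\square$

\medskip
\begin{center}
{\bf C.3. Proofs of Theorem \ref{ThmTail} and of the lower bound in Theorem \ref{ThmGauss}.}
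\end{center}

We first show that the level constraint forces the test to accept on a set whose volume does not vanish.

\begin{lem}
\label{LemVolume}
Let $q>q_a$. There exist $K \geq 1$ and $c>0$ such that, if $\limsup\alpha_n(\psi_n) \leq a$, then $\int_{\cB}(1-\psi_n) \geq c$ for $n$ large enough, where
\begin{equation*}
\cB=\big\{ (z,w) : \Vert z \Vert \leq K,\ |w| \leq K,\ 1/K \leq \sgn(\gamma)z_p \leq q \big\}.
\end{equation*}
\end{lem}

\begin{proof}
Draw $h$ uniformly in a small ball of $\dR^{p+1}$ centered at $\sgn(\gamma)(q/2)e_p$, independently of $(\xi_k)$, and build the sample with $g=0$. By Lemma \ref{LemNull} and \eqref{Id}, $(Z_n,W_n)$ is tight and, given $h$, the $p$-th coordinate of $Z_n$ is asymptotically $\cN(h_p,1)$. Since $\dP(|\cN(0,1)| \leq q/2)>a$, we can choose the radius, then $\delta>0$ and $K$, so that the ball lies in $\{\Vert h \Vert<K\}$ and the event
\begin{equation*}
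G_n=\big\{ (Z_n,W_n) \in \cB,\ 1/K \leq |\xi_n| \leq K \big\}
\end{equation*}
has probability at least $a+3\delta$ for $n$ large. Apply Lemma \ref{LemChange} with $g=0$, $d=0$ and these values of $K$ and $\delta$. Under our mixture of null models, $\dE[\psi_n] \leq a+\delta$ for $n$ large, so
\begin{equation}
\label{Accept}
\dE\big[(1-\psi_n)\ind_{G_n \cap \Omega_n}\big] \geq \delta.
\end{equation}
By Lemma \ref{LemChange}(b), $\partial w/\partial y_0=-2\tau^2y_0+O(n^{-1/4})$. On each of the two intervals where $1/K \leq |y_0| \leq K$, the map $y_0 \mapsto w(z,y_0)$ is therefore monotone, with derivative at least $\tau^2/K$ in modulus. Change variables from $h$ to $z$, and then from $y_0$ to $w$. Since the densities of $h$ and $\xi_n$ are bounded, the left-hand side of \eqref{Accept} is at most $C\int_{\cB}(1-\psi_n)$.
\end{proof}

Fix $q>q_a$ and $d \geq 0$. Take $g=\gamma$ and let $\tau_d^2=\pi_0^2+\cdots+\pi_d^2$. For $z$ in the projection of $\cB$, define
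\begin{equation*}
t=\big(2\gamma\tau^2\sqrt{n}\,z_p\big)^{1/2}, \qquad y_j^\circ=\frac{t\,\pi_j}{\tau_d^2} \quad (0 \leq j \leq d).
\end{equation*}
Then $cn^{1/4} \leq t \leq Cn^{1/4}$, $\sum_{j \leq d}\pi_jy_j^\circ=t$ and
\begin{equation}
\label{Cost}
\frac{\Vert y^\circ \Vert^2}{2}=\frac{t^2}{2\tau_d^2} \leq \frac{\tau^2}{\tau_d^2}\,|\gamma|\,q\sqrt{n}.
\end{equation}
Apply Lemma \ref{LemChange} with $\delta=1/2$ and with a constant $K' \geq K$ such that $\Vert y^\circ \Vert \leq (K'-1)n^{1/4}$ for all these $z$. On $\Omega_n$, if $\Vert y \Vert \leq K'n^{1/4}$ and $|y_j-y_j^\circ| \leq 1$ for $1 \leq j \leq d$, we have
\begin{equation*}
\e=t+\pi_0(y_0-y_0^\circ)+O(1), \qquad w=t^2-\e^{\;2}+O(1), \qquad \frac{\partial w}{\partial y_0}=O(n^{1/4}).
\end{equation*}
We can thus choose a constant $L \geq 1$ such that, for $n$ large, $\e \geq t+1$ at $y_0=y_0^\circ+L$ and $0 \leq \e \leq t-1$ at $y_0=y_0^\circ-L$. Since $t \to \infty$, the image of $[y_0^\circ-L,\,y_0^\circ+L]$ under $y_0 \mapsto w$ contains $[-K,K]$. We use \eqref{Minor} with $\varphi=(1-\psi_n)\ind_{\cB}$, then \eqref{Area} in the variable $y_0$, and finally Lemma \ref{LemVolume}. This gives
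\begin{equation}
\label{General}
\beta_n(\psi_n) \geq c\,n^{-1/4}\,\inf\prod_{j=0}^df(y_j),
\end{equation}
where the infimum is over all $z$ as above and all $y$ with $\max_j|y_j-y_j^\circ| \leq L$.

For $d=0$, this is Theorem \ref{ThmTail}. In the Gaussian case, \eqref{Cost} and \eqref{General} yield
\begin{equation*}
\log\beta_n(\psi_n) \geq -\frac{\tau^2}{\tau_d^2}\,|\gamma|\,q\sqrt{n}-O(n^{1/4}).
\end{equation*}
We divide by $\sqrt{n}$ and let $n \to \infty$, then $d \to \infty$ and $q \downarrow q_a$, to obtain \eqref{GaussLow}. \hfill $\square$

\medskip
\begin{center}
{\bf C.4. Proof of the upper bound in Theorem \ref{ThmGauss}.}
\end{center}

We start with the size. By compactness, it is enough to consider null models along which $(\vartheta^{(n)},v_n)$ converges in $\cK$ and $\sqrt{n}\,\vartheta_p^{(n)}$ converges to some $u \in [-\infty,\infty]$. We use Lemma \ref{LemNull} and \eqref{IdT}.

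If $|u|=\infty$, then $|\sqrt{n}\,\tp| \to \infty$ in probability. The second event in \eqref{OptTest} has vanishing probability, and $T_n$ is asymptotically $\chi_1^2$. Since $\wh{x}_n \geq x_a$ for $n$ large, the rejection probability is at most $a+o(1)$.

If $u$ is finite, then $\sqrt{n}\,\tp$ is asymptotically $\cN(u,1)$. Hence $T_n$ is tight, and $\wh{x}_n=\sqrt{n}$ with probability tending to one. The first event in \eqref{OptTest} has vanishing probability. The probability of the second one converges to the standard Gaussian measure of an interval of length $q_a$, which is at most $a$. Thus $\limsup\alpha_n(\psi_n^*) \leq a$.

We turn to the alternative. Let $\delta$ be small. By Lemma \ref{LemConc}, $\Vert Q_n/n-\Gamma \Vert \leq \delta$ outside an event of probability $O(e^{-c_\delta n})$. Suppose that this inequality holds, that $n$ is large, and that $\psi_n^*$ accepts. Then $T_n \leq \sqrt{n}$, so \eqref{IdT} and \eqref{G} give
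\begin{equation*}
B_n=2\gamma\tau^2\,n\tp\,(1+O(\delta)).
\end{equation*}
As $B_n \geq -C$, this excludes $\sgn(\gamma)\sqrt{n}\,\tp<-n^{-1/4}$. Acceptance therefore requires $\sgn(\gamma)\sqrt{n}\,\tp>q_a$, and so $|\e_n| \geq t_n$, where
\begin{equation*}
t_n^2=2|\gamma|\tau^2q_a\sqrt{n}\,(1-C\delta).
\end{equation*}
On the other hand, $|\e_n| \leq |X_n-{\theta^*}'\Phi_{n-1}|+C\delta\Vert \Phi_{n-1} \Vert$. Consequently,
\begin{equation*}
|X_n-{\theta^*}'\Phi_{n-1}| \geq (1-\sqrt{\delta})\,t_n \qquad \text{or} \qquad \Vert \Phi_{n-1} \Vert \geq \frac{t_n}{C\sqrt{\delta}}.
\end{equation*}
The variable $X_n-{\theta^*}'\Phi_{n-1}$ is centered Gaussian with variance at most $\tau^2$, and $\Phi_{n-1}$ is centered Gaussian with bounded covariance. It follows that
\begin{equation*}
\beta_n(\psi_n^*) \leq 2\exp\Big( -\frac{(1-\sqrt{\delta})^2\,t_n^2}{2\tau^2} \Big)+C\exp\Big( -\frac{c\,t_n^2}{\delta} \Big)+O(e^{-c_\delta n}).
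\end{equation*}
Letting $n \to \infty$ and then $\delta \to 0$, we obtain $\limsup n^{-1/2}\log\beta_n(\psi_n^*) \leq -|\gamma|q_a$. Together with \eqref{GaussLow}, this proves \eqref{GaussUp}. \hfill $\square$

\begin{thebibliography}{99}

\bibitem{BNS73} \textsc{Barndorff-Nielsen, O., and Schou, G.} On the parametrization of autoregressive models by partial autocorrelations. \textit{J. Multivariate Anal. 3} (1973), 408--419.

\bibitem{BGR97} \textsc{Bercu, B., Gamboa, F., and Rouault, A.} Large deviations for quadratic forms of stationary Gaussian processes. \textit{Stochastic Process. Appl. 71} (1997), 75--90.

\bibitem{BP13} \textsc{Bercu, B., and Pro\"ia, F.} A sharp analysis on the asymptotic behavior of the Durbin-Watson statistic for the first-order autoregressive process. \textit{ESAIM Probab. Stat. 17} (2013), 500--530.

\bibitem{BDP14} \textsc{Bitseki Penda, S. V., Djellout, H., and Pro\"ia, F.} Moderate deviations for the Durbin-Watson statistic related to the first-order autoregressive process. \textit{ESAIM Probab. Stat. 18} (2014), 308--331.

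\bibitem{B78} \textsc{Breusch, T. S.} Testing for autocorrelation in dynamic linear models. \textit{Australian Economic Papers 17} (1978), 334--355.

\bibitem{BD91} \textsc{Brockwell, P. J., and Davis, R. A.} \textit{Time Series: Theory and Methods}, 2nd ed. Springer, 1991.

\bibitem{CE51} \textsc{Chung, K. L., and Erd\H{o}s, P.} Probability limit theorems assuming only the first moment I. \textit{Mem. Amer. Math. Soc. 6} (1951).

\bibitem{DLS98} \textsc{Davydov, Yu. A., Lifshits, M. A., and Smorodina, N. V.} \textit{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society, 1998.

\bibitem{D70} \textsc{Durbin, J.} Testing for serial correlation in least-squares regression when some of the regressors are lagged dependent variables. \textit{Econometrica 38} (1970), 410--421.

\bibitem{DW50} \textsc{Durbin, J., and Watson, G. S.} Testing for serial correlation in least squares regression I. \textit{Biometrika 37} (1950), 409--428.

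\bibitem{G78} \textsc{Godfrey, L. G.} Testing against general autoregressive and moving average error models when the regressors include lagged dependent variables. \textit{Econometrica 46} (1978), 1293--1301.

\bibitem{HH80} \textsc{Hall, P., and Heyde, C. C.} \textit{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{K85} \textsc{Kr\"amer, W.} The power of the Durbin-Watson test for regressions without an intercept. \textit{J. Econometrics 28} (1985), 363--370.

\bibitem{NW66} \textsc{Nerlove, M., and Wallis, K. F.} Use of the Durbin-Watson statistic in inappropriate situations. \textit{Econometrica 34} (1966), 235--238.

\bibitem{N06} \textsc{Nualart, D.} \textit{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.

\bibitem{PP17} \textsc{Preinerstorfer, D., and P\"otscher, B. M.} On the power of invariant tests for hypotheses on a covariance matrix. \textit{Econometric Theory 33} (2017), 1--68.

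\bibitem{P13} \textsc{Pro\"ia, F.} Further results on the H-test of Durbin for stable autoregressive processes. \textit{J. Multivariate Anal. 118} (2013), 77--101. arXiv:1203.1871.

\bibitem{P18} \textsc{Pro\"ia, F.} Testing for residual correlation of any order in the autoregressive process. \textit{Comm. Statist. Theory Methods 47} (2018), 628--654. arXiv:1312.2240.

\bibitem{RV13} \textsc{Rudelson, M., and Vershynin, R.} Hanson-Wright inequality and sub-Gaussian concentration. \textit{Electron. Commun. Probab. 18} (2013), no. 82.

\end{thebibliography}

\end{document}
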